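# Nearly Quadratic Bounds for Deterministic Online Parametric Pseudoflow and Simplex

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hochbaum's pseudoflow algorithm and pseudoflow-based simplex solve a monotone parametric sequence of maximum flow problems within the $O(mn)$ iterations allowed for a single problem on $n$ nodes and $m$ arcs. We show that on sparse graphs this is optimal up to a factor $O(\log^2 n)$ among all deterministic methods that maintain an optimal basis and receive arbitrary monotone changes online. On a bipartite closure graph of maximum degree three, with exponentially large weights, every such method can be forced to bring $\Omega(n^2/\log^2 n)$ arcs into its basis. Fewer than $n$ mergers suffice if the same changes are known in advance.

For the pseudoflow algorithm we also show that just $n$ online changes, each to one weight, can force $\Omega(n^{3/2}/\log n)$ mergers under any deterministic selection rule. Finally, we give a deterministic online rule that makes $O(n^2\log^2 n)$ mergers on every closure graph. For closure graphs in this model, the bound $mn$ can thus be lowered to $n^2$ and no further, up to logarithmic factors.

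## 1 Introduction

This paper asks how many iterations a parametric maximum flow algorithm needs if it maintains a tree certificate of optimality. In the parametric problem, capacities at the source increase and capacities at the sink decrease. Gallo, Grigoriadis and Tarjan [GGT89] showed that push-relabel solves such a sequence of problems online within essentially its bound for one problem. Goldfarb and Chen [GC97] gave an analogous result for a dual simplex method. Hochbaum [Hoc98, Hoc08] gave one for the pseudoflow algorithm and the pseudoflow-based simplex. Her lowest label rule makes $O(mn)$ iterations and handles $\ell$ parameter values in time $O(mn\log n+n\ell)$.

The results of [Hoc98] are stated for linear capacities. The procedure for a sequence of values, however, uses only monotonicity and never looks ahead. We show that no deterministic procedure with these two features does much better on sparse graphs. The lower bound allows an algorithm to inspect all current data, compute without limit, and jump to any optimal tree. It pays only for the arcs that enter the tree.

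The classical bad examples for flow algorithms, such as [Zad72, CM89], are built against particular rules. Lower bounds for all algorithms are known when arcs are inserted: maximum matchings [BHR18] and maximum arborescence forests [DH25] may need $\Omega(n^2)$ changes. Saranurak and Wang [SW26] give a conditional time bound for incremental maximum flow, in which capacities grow at both terminals. None of these uses monotone parametric changes. In the monotone setting of unit clients arriving at a bipartite graph, Bernstein, Holm and Rotenberg [BHR18] showed that $O(n\log^2 n)$ changes suffice. We know of no earlier lower bound for the monotone parametric problem that is superlinear in the size of the graph and holds for all selection rules.

Our starting point is the familiar adversary that removes whichever option the algorithm is using; see, for example, [GTW14]. Monotone changes cannot restore an option, so by itself this gives only a linear bound. We instead shrink the option, which leaves it useful to a much smaller supply in a later round. The difficulty is that every round leaves one large option behind, and later supplies could all use it. We cut off these options with a sparse network of switches, which is itself operated by monotone changes.

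We prove the following.

1. Every deterministic online algorithm that maintains an optimal normalized tree or simplex basis can be forced to make $\Omega(n^2/\log^2 n)$ arc entries, on a bipartite closure graph of maximum degree three. If the weights are integers of absolute value at most $U\ge n^3$, the bound is $\Omega(\min\{n^2/\log^2 n,\ n\log U/\log n\})$ (Theorem 6 and Corollary 7).
2. Each of these hard sequences needs fewer than $n$ mergers when it is known in advance (Lemma 8).
3. With $\ell=O(n^2/\log^2 n)$ online changes of one weight each, and no restriction on the size of the weights, every deterministic selection rule for the pseudoflow algorithm can be forced to make $\Omega(n\sqrt{\ell}/\log \ell)$ mergers (Theorem 11).
4. On closure graphs, a lowest label rule with suitable deterministic tie-breaking makes $O(n^2\log n\log(2+m/n))$ mergers over any online monotone sequence (Theorem 13).

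### 1.1 Notation

A *closure graph* $G=(V,A)$ is a directed graph whose arcs have infinite capacity. We write $n=|V|$ and $m=|A|$. Each node $v$ has a weight $w(v)$, and $w(S)=\sum_{v\in S}w(v)$. The network $G_{st}$ has, in addition, arcs $(s,v)$ of capacity $\max\{w(v),0\}$ and arcs $(v,t)$ of capacity $\max\{-w(v),0\}$. Raising a weight is therefore a monotone parametric change.

Degrees, forests and paths $[v_1,\ldots,v_k]$ refer to the underlying undirected graph. In a rooted forest, $p(v)$ is the parent of $v$. Logarithms are to base 2.

## 2 The Online Parametric Closure Problem

A set of nodes is *closed* if no arc leaves it. On a closure graph, the maximum $s$-excess problem of [Hoc98] asks for the largest weight $\mathrm{OPT}(w)$ of a closed set. The empty set is closed, so $\mathrm{OPT}(w)\ge0$.

We regard the arcs at $s$ and $t$ as saturated. A *pseudoflow* is then a vector $f\ge0$ on $A$, and
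$$\mathit{excess}(v)=w(v)+\sum_{(u,v)\in A}f(u,v)-\sum_{(v,u)\in A}f(v,u).$$
Let $E(f)$ be the sum of the positive excesses. Summing excesses over a set $S$ gives
$$w(S)\le E(f)\quad\text{whenever no flow leaves }S. \tag{1}$$
By Picard's reduction [Pic76] and the max-flow min-cut theorem,
$$\min_f E(f)=\mathrm{OPT}(w). \tag{2}$$
A pseudoflow attaining the minimum is *optimal*. The restriction to $A$ of a maximum flow in $G_{st}$ is optimal.

**Definition 1.** *A forest $F\subseteq A$ is a* supporting forest *for $w$ if some optimal pseudoflow is zero outside $F$.*

**Problem Name:** *Online Parametric Closure*

**Instance:** *A closure graph, initial weights $w^0$, and $\ell$ updates revealed one at a time. Update $k$ raises the weight of one node and produces $w^k$.*

**Optimization Problem:** *For each $k\ge0$, output a supporting forest $F^k$ for $w^k$ before the next update is revealed. Minimize the number of* entries, $\sum_{k=1}^{\ell}|F^k\setminus F^{k-1}|$.

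The arcs of $A$ in an optimal normalized tree form a supporting forest. So do the arcs of $A$ in an optimal simplex basis, either in $G_{st}$ or in the extended network of [Hoc98], because a nonbasic arc of infinite capacity carries no flow. A merger or a pivot adds at most one arc of $A$, and renormalization adds none. This gives:

**Lemma 2.** *For the parametric pseudoflow algorithm, and for any primal, dual or pseudoflow-based simplex method, the number of mergers or pivots is at least the number of entries.*

## 3 Preliminaries on Normalized Trees

On closure graphs the pseudoflow algorithm has a short description in terms of masses, which goes back to Lerchs and Grossmann [LG65]; see also [Hoc01].

The algorithm keeps a rooted spanning forest, whose trees are called *branches*. Initially every node is a branch. The *mass* $M_v$ is the weight of the subtree rooted at $v$. A branch and its nodes are *strong* if its root has positive mass, and *weak* otherwise.

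The edge from $v$ to its parent is *upward* if it is the arc $(v,p(v))$, and then it carries flow $M_v$. It is *downward* if it is the arc $(p(v),v)$, and then it carries flow $-M_v$. All other arcs carry no flow. In a normalized forest these flows are nonnegative, and only roots have nonzero excess.

There are two kinds of *step*.

- A *merger* takes an arc $(u,v)$ with $u$ strong and $v$ weak. It reroots the branch of $u$ at $u$ and makes $u$ a child of $v$. The excess of the former strong root is then pushed toward the root of the combined branch.
- An *update* raises the weight of a node. The increase is pushed toward the root of its branch.

A push can be blocked only at a downward edge. Its effect on the forest is that of the following *renormalization*. Scan the branch from the leaves upward, recomputing masses along the way. A downward edge with lower end $v$ is *split* (removed, making $v$ a root) if $M_v>0$, and is kept if $M_v<0$. Upward edges are kept.

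Section 5.1 of [Hoc98] gives two variants, which split or keep a downward edge when $M_v=0$. Our lower bounds hold for both. The amount that a push delivers to a root is nonnegative, so we have:

**Property 1** *The mass of a node does not decrease while it remains a root.*

After initialization and after each update, mergers are performed until no arc leads from a strong node to a weak one. The strong set $S$ is then closed and $w(S)=E(f)$, so $f$ is optimal. An *online selection rule* chooses the merger arcs using any information revealed so far.

## 4 A Network of Switches

Fix integers $d\ge8$, $N=2^d$, and $R$ with $2\le R\le N/d^2$. There will be $N$ *outlets* $j=0,\ldots,N-1$ and $R$ *rounds* $i=0,\ldots,R-1$. In each round a new supply reaches the outlets through a binary tree. Different rounds share the lower parts of their trees, as in path copying for persistent search trees [ST86]. Here the copies are made on a fixed schedule, because the graph must be given in advance.

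Let $K$ be the power of two with $N/(8d)<K\le N/(4d)$, and put
$$\tau_h=\max\{1,K/2^h\},\qquad h=0,\ldots,d-1.$$
Then $\tau_0=K>R$, $\tau_{d-1}=1$, and $\tau_{h-1}\in\{\tau_h,2\tau_h\}$.

A *switch* of *level* $h$ is a triple
$$x(h,j,i)=\bigl(h,\ \lfloor j/2^h\rfloor,\ \lfloor i/\tau_h\rfloor\bigr).$$
Its *block* is the set of $2^h$ outlets $j$ that give this triple, and its *period* is the interval of rounds $i$ that give it. For $h\ge1$, its *successors* are the two switches of level $h-1$ whose blocks are the halves of its block and whose period contains its period.

**Property 2** *Each switch is a successor of at most two switches. There are at most $10N$ switches.*

The first statement follows from $\tau_{h-1}\le2\tau_h$. For the second, level $h$ has $(N/2^h)\lceil R/\tau_h\rceil\le N/2^h+NR/K$ switches. The sum over all levels is at most $2N+8d^2R\le10N$.

The graph $G_{N,R}$ uses two disjoint copies of this system of switches, called *side 0* and *side 1*. It has the following nodes and arcs.

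- Each outlet $j$ has a node $o_j$, shared by both sides.
- Each switch $x$ has two nodes $x^+,x^-$ and the arc $(x^+,x^-)$.
- There is an arc $(x^+,y^-)$ for each successor $y$ of $x$ on the same side. If $x$ has level 0 and block $\{j\}$, there is an arc $(x^+,o_j)$.
- Each round $i$ has a node $z_i$. It has arcs $(z_i,y^-)$ to the two switches $y$ of level $d-1$ and period $\{i\}$ on side $i\bmod2$. We call these the successors of $z_i$.

All arcs lead from nodes $x^+$ or $z_i$ to nodes $y^-$ or $o_j$. Together with Property 2 this gives:

**Property 3** *The graph $G_{N,R}$ is bipartite and has no directed cycle. It has at most $42N$ nodes, maximum degree three, and at most $63N$ arcs.*

For a round $i$ and an outlet $j$, let $x_h=x(h,j,i)$ on side $i\bmod 2$, and define the path
$$P_i(j)=[z_i,\ x_{d-1}^-,x_{d-1}^+,\ \ldots,\ x_0^-,x_0^+,\ o_j].$$
It traverses the arcs $(x_h^+,x_h^-)$ backward and its other arcs forward.

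## 5 The Lower Bound

### 5.1 The Adversary

Put
$$\Delta_i=(2N)^{R-i}\quad(0\le i\le R),\qquad H=2N\Delta_0 .$$
The initial weights are
$$w(x^+)=w(z_i)=0,\qquad w(x^-)=-H,\qquad w(o_j)=-\Delta_0.$$
We call $-w(o_j)$ the *capacity* of outlet $j$.

Each switch is *set* exactly once, by one update. To *open* $x$, raise $w(x^+)$ to $H$. To *shut* $x$, raise $w(x^-)$ to $0$. Flow that enters an open switch at $x^-$ displaces an equal amount of the supply of $x^+$, which must move on. A shut switch accepts nothing.

For a switch of level 0, let $\mathrm{Out}(x)$ be its block. For any other switch whose successors have been set, let $\mathrm{Out}(x)$ be the union of $\mathrm{Out}(y)$ over its open successors $y$. Once defined, this set never changes. Define $\mathrm{Out}(z_i)$ in the same way.

Initially no outlet is *reserved*. The adversary performs the following for $i=0,\ldots,R-1$.

**procedure** round $(i)$

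1. In order of increasing level, set every switch $x$, on either side, whose period begins with $i$. Shut $x$ if $\mathrm{Out}(x)$ contains a reserved outlet, and open it otherwise.
2. Let $J_i=\mathrm{Out}(z_i)$. Declare exactly the outlets of $J_i$ to be *live*. Raise $w(z_i)$ to $\Delta_i$.
3. **While** more than one outlet is live, choose a live $j$ such that the algorithm's current forest contains $P_i(j)$. Declare $j$ no longer live, and raise $w(o_j)$ to $-\Delta_{i+1}$.
4. Reserve the remaining live outlet, and call it $j_i$.

The algorithm outputs a forest after every update. In Step 1, the successors of $x$ have already been set, since their period begins no later than that of $x$. At the start of round $i$ every outlet has capacity at least $\Delta_i$, so Step 3 does raise a weight. Lemma 5 will show that the choice in Step 3 is always possible.

Observe that $j\in J_i$ exactly when all switches on $P_i(j)$ are open.

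### 5.2 Analysis of a Round

**Lemma 3.** *The set $J_i$ contains none of $j_0,\ldots,j_{i-1}$, and $|J_i|\ge3N/4$.*

*Proof.* The successors of $z_i$ are set in round $i$, which gives the first statement.

For the second, consider the switches on side $i\bmod2$ whose period contains $i$. Those of level 0 were set in round 0, so they are open. Fix a level $h\ge1$. Let $a$ be the first round of the period at level $h$, and $b$ the first round of the period at level $h-1$.

Suppose a switch $x$ of level $h$ is shut. Then $j_r\in\mathrm{Out}(y)$ for some $r<a$ and some open successor $y$. Since $y$ was opened in round $b$, we have $r\ge b$. So the block of $x$ contains one of $j_b,\ldots,j_{a-1}$, and at most $a-b$ of our switches of level $h$ are shut.

If $\tau_{h-1}=\tau_h$, then $a=b$. Otherwise $a-b\le\tau_h=K/2^h$. In both cases the blocks of the shut switches of level $h$ cover at most $K$ outlets. Hence at most $dK\le N/4$ outlets lie outside $J_i$. □

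**Lemma 4.** *At all times $\mathrm{OPT}(w)=0$.*

*Proof.* We construct a pseudoflow with no positive excess. Place $H$ units on $(x^+,x^-)$ for every open switch $x$. For each completed round $r$, send $\Delta_r$ units along $P_r(j_r)$. If $w(z_i)$ has been raised in an unfinished round $i$, also send $\Delta_i$ units along $P_i(j)$ for some live $j$.

These paths use only open switches. They reduce the flow on any arc by less than $2\Delta_0\le H$, so all flows remain nonnegative. By Lemma 3 the paths end at distinct outlets, and a reserved outlet is never updated again. Thus $j_r$ still has capacity at least $\Delta_r$, and the live outlet $j$ has capacity at least $\Delta_i$. No node has positive excess. □

**Lemma 5.** *From the update in Step 2 to the end of round $i$, every supporting forest contains $P_i(j)$ for some live outlet $j$.*

*Proof.* Let $f$ be an optimal pseudoflow that is zero outside the forest. By Lemma 4 it has no positive excess. In particular, no flow enters $x^-$ if $x$ is shut.

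For an open switch $x$, let $\alpha(x)$ be the flow entering $x^-$ and $\beta(x)$ the flow leaving $x^+$, in both cases excluding the arc $(x^+,x^-)$. The excess conditions at $x^-$ and $x^+$ give
$$\alpha(x)\le H-f(x^+,x^-)\le\beta(x). \tag{3}$$

At level 0 we have $\beta(x)\le\Delta_0$, because no outlet has larger capacity. At a higher level both successors of $x$ have been set, so $\beta(x)\le\sum_y\alpha(y)\le\sum_y\beta(y)$, where $y$ ranges over the open successors. By induction, $\beta(x)\le2^h\Delta_0<H$ at level $h$. Hence (3) shows that $f(x^+,x^-)>0$ for every open $x$.

The node $z_i$ sends out at least $\Delta_i$. Follow an arc that carries at least half of its outflow. This arc enters an open switch $x$, and by (3) at least as much flow leaves $x^+$ toward the next level. Continue in the same way. After $d$ halvings we reach an outlet $j$ that receives at least $\Delta_i/N$.

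All switches passed are open, so $j\in J_i$. Since $\Delta_i/N>\Delta_{i+1}$, the outlet $j$ is still live. Every arc of $P_i(j)$ carries positive flow and therefore lies in the forest. □

### 5.3 Counting the Entries

**Theorem 6.** *Let $d\ge8$, $N=2^d$ and $2\le R\le N/d^2$. For every deterministic online algorithm there is a sequence of at most $11RN$ updates on $G_{N,R}$ that causes at least $RN/8$ entries. Every weight is zero or a signed power of two, of absolute value at most $(2N)^{R+1}$.*

*Proof.* The adversary sets at most $20N$ switches and makes at most $N$ other updates in each round. The total is at most $20N+RN\le11RN$.

Let $T_i$ be the union of the paths $P_i(j)$ for $j\in J_i$. This is a tree, say on $n_i$ nodes. Each of these paths lies in some forest output during round $i$. For $j\ne j_i$ this holds by the choice in Step 3. For $j_i$ it follows from Lemma 5, applied to the last forest of the round.

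The trees $T_i$ and $T_{i+1}$ use different sides. They have no common arc, and their common nodes are the outlets in $J_i\cap J_{i+1}$. By Lemma 3 the number $c$ of these outlets is at least $N/2$. The union $T_i\cup T_{i+1}$ has $n_i+n_{i+1}-2$ arcs on $n_i+n_{i+1}-c$ nodes. Every forest therefore omits at least $c-1$ of its arcs.

Apply this to the forest held just before round $i$. Each omitted arc must enter during round $i$ or round $i+1$. Summing over disjoint pairs of consecutive rounds gives at least
$$\lfloor R/2\rfloor\,(N/2-1)\ \ge\ \frac R3\cdot\frac{3N}{8}=\frac{RN}{8}$$
entries. □

**Corollary 7.** *For all sufficiently large $n$ and all $U\ge n^3$, there is a bipartite closure graph with $n$ nodes and maximum degree three on which every deterministic online algorithm can be forced to make*
$$\Omega\!\left(\min\left\{\frac{n^2}{\log^2 n},\ \frac{n\log U}{\log n}\right\}\right)$$
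*entries, using integer weights of absolute value at most $U$.*

*Proof.* Let $N$ be the largest power of two with $42N\le n$, and let $R=\min\{\lfloor N/d^2\rfloor,\lfloor\log U/\log n\rfloor-1\}$. Then $R\ge2$ and $(2N)^{R+1}\le U$. Add isolated nodes to $G_{N,R}$ and apply Theorem 6. □

By Lemma 2, the same bounds hold for mergers and pivots. The adversary inspects only the current forest. The bounds therefore also hold for every run of a randomized algorithm, provided that updates may depend on its earlier outputs.

### 5.4 The Same Sequence Known in Advance

**Lemma 8.** *Given in advance a sequence produced by the adversary, the pseudoflow algorithm can process it with fewer than $n$ mergers.*

*Proof.* The paths $P_i(j_i)$ are node-disjoint. Indeed, their outlets are distinct. If a switch $x$ lay on both $P_r(j_r)$ and $P_i(j_i)$ with $r<i$, then $j_r\in\mathrm{Out}(x)\subseteq J_i$, contrary to Lemma 3.

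When $x$ is opened, merge along $(x^+,x^-)$. This creates a weak branch of mass zero. When $w(z_i)$ is raised, merge along the forward arcs of $P_i(j_i)$ in order. No edge splits, because $\Delta_i<H$. The last merger produces a weak branch, because $j_i$ has capacity at least $\Delta_i$.

Every other update affects a singleton branch that remains weak. Since no edge is ever split, there are fewer than $n$ mergers. □

## 6 Short Sequences of Updates

Theorem 6 forces a constant number of entries per update, over a long sequence. For the pseudoflow algorithm we can also make the average update expensive. The reason is that it pushes an entire excess, and one such push can split a long path into single nodes.

Fix $L\ge2$. Obtain $G'$ from $G=G_{N,R}$ by replacing every arc with a directed path of $L$ arcs, called a *chain*. Give each inner node of a chain weight 1, and let $B$ be one more than the total number of inner nodes. Give each original node $v$ the weight $w'(v)=B\,w(v)$, where $w$ is integral. An update in $G$ then corresponds to one update in $G'$.

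Run the pseudoflow algorithm on $G'$. A chain is *intact* if all its arcs belong to the current forest.

**Lemma 9.** *Suppose that $\mathrm{OPT}(w)=0$ and that the algorithm has reached an optimal forest in $G'$. Then the set $F$ of arcs of $G$ whose chains are intact is a supporting forest for $w$.*

*Proof.* The set $F$ is a forest, since a cycle in $F$ would give a cycle in the forest of $G'$. The original nodes in a closed set of $G'$ form a closed set of $G$. Hence $\mathrm{OPT}(w')<B$.

Let $S$ be closed in $(V,F)$. Let $S'$ consist of the nodes reachable from $S$ by directed paths in the forest of $G'$. Its original nodes are exactly those of $S$, and no flow leaves it. By (1) and (2),
$$B\,w(S)\le w'(S')\le\mathrm{OPT}(w')<B.$$
Thus the integer $w(S)$ is at most 0. Applying (2) to the graph $(V,F)$ gives a pseudoflow on $F$ with no positive excess. □

**Lemma 10.** *If a chain is intact before a step and not after it, then at most one of its arcs remains in the forest.*

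*Proof.* We first show that an inner node is never a weak root. Initially its mass is 1. When it becomes a root through a split, its mass is nonnegative. That mass is not divisible by $B$, because the subtree contains between 1 and $B-1$ inner nodes. So it is positive, and Property 1 applies.

Next, no inner node of an intact chain is a root. When the merger that completed the chain joined its two branches, the root of the combined branch was a former weak root, hence not an inner node. Afterward, an inner node can become a root only if an edge of its chain is split.

It follows that, when renormalization starts in the step under consideration, the edges of the chain $[v_0,\ldots,v_L]$ are all upward or all downward. Since one of them is split, they are downward, and $v_L$ is the lowest node. When the scan reaches $v_L$, write its mass as $M=B\mu+\rho$. Here $\mu$ is an integer and $\rho$ counts the inner nodes below $v_L$, so $\rho+L-1<B$.

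If $\mu<0$, then $v_L,\ldots,v_1$ have the negative masses $M,\ldots,M+L-1$, and no edge of the chain is split. So $\mu\ge0$, and $M\ge0$. Each of $v_{L-1},\ldots,v_1$ then has positive mass when it is scanned, and the $L-1$ edges above these nodes are split. □

**Theorem 11.** *There are constants $c,\ell_0>0$ such that the following holds whenever $\ell_0\le\ell\le cn^2/\log^2n$. There is a closure graph with at most $n$ nodes and maximum degree three on which the pseudoflow algorithm, under any deterministic online selection rule, can be forced by at most $\ell$ updates to make $\Omega(n\sqrt\ell/\log\ell)$ mergers.*

*Proof.* Take the largest $d$ for which $N=2^d$ satisfies $11N^2/d^2\le\ell$. Let $R=\lfloor N/d^2\rfloor$ and $L=\lfloor n/(63N)\rfloor$. Then $N=\Theta(\sqrt\ell\log\ell)$ and $R=\Theta(\sqrt\ell/\log\ell)$. Suitable constants ensure $d\ge8$ and $L\ge2$. By Property 3, $G'$ has at most $63NL\le n$ nodes.

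We may assume that the algorithm always reaches optimality, since otherwise it makes infinitely many mergers. By Lemmas 4 and 9, its intact chains define valid online responses to the adversary on $G$. The proof of Theorem 6 gives at least $RN/8$ entries within $11RN\le\ell$ updates.

Every chain starts with no arc in the forest. By Lemma 10, it drops to at most one arc whenever it ceases to be intact. Each entry therefore requires at least $L-1$ new mergers on the corresponding chain. The total is at least $(L-1)RN/8=\Omega(nR)$. □

Taking $\ell=n$ gives $\Omega(n^{3/2}/\log n)$ mergers for an input described by $O(n)$ numbers.

## 7 A Selection Rule for Closure Graphs

We now show that the exponent 2 in Corollary 7 cannot be raised, even on dense closure graphs. We break ties in a lowest label rule so that few nodes depend on any one neighbor. This approach comes from the current-edge games of Cheriyan, Hagerup and Mehlhorn [CHM96] and King, Rao and Tarjan [KRT94]. Infinite capacities leave us with a simple case of their game. We solve it by the standard argument that spare capacity gives short augmenting paths; compare [GKS14, BHR18].

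### 7.1 Designating Neighbors

**Lemma 12.** *Suppose that all nodes of $G$ are initially available and become unavailable one at a time. A deterministic online procedure can maintain an available out-neighbor $\sigma(u)$ for every node $u$ that has one, using $O(n\log n\log(2+m/n))$ assignments to $\sigma$.*

*Proof.* Let $\delta(u)$ be the number of available out-neighbors of $u$. For available $v$, put
$$\varphi(v)=\sum_{(u,v)\in A}1/\delta(u).$$
We allow at most $\lceil2\varphi(v)\rceil$ nodes to be assigned to $v$, and call $v$ *full* if this quota is reached. The quota does not decrease while $v$ is available.

To insert an unassigned node $u$ with $\delta(u)>0$, let $X_0=\{u\}$. Let $Y_h$ be the set of available out-neighbors of $X_h$. Let $X_{h+1}$ consist of $X_h$ and all nodes assigned to $Y_h$. If every node of $Y_h$ is full, then
$$|X_{h+1}|\ge2\sum_{v\in Y_h}\varphi(v)\ge2|X_h|.$$
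So some $Y_h$ with $h\le\log n$ contains a node that is not full. Shifting assignments along a shortest alternating path to that node inserts $u$ with at most $1+\log n$ assignments, and respects all quotas.

There are at most $n$ insertions at the start. When $v$ becomes unavailable, at most $1+2\varphi(v)$ nodes need reinsertion, with $\varphi(v)$ evaluated just beforehand. A node of out-degree $g$ contributes at most $1+1/2+\cdots+1/g$ to the sum of these values of $\varphi$. By concavity of the logarithm, the number of insertions is $O(n\log(2+m/n))$. □

### 7.2 The Rule and its Complexity

We use the variant that keeps a downward edge of mass zero. Each node has a label $\pi_v$, initially 0, which is retained across updates. For each $k=1,\ldots,n-1$ we maintain an assignment $\sigma_k$ by Lemma 12, with the nodes of label less than $k$ regarded as available.

After initialization and after each update, repeat the following while some arc leads from a strong node to a weak one.

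1. Let $k$ be the lowest label of a strong node.
2. If a strong node $u$ of label $k$ has an out-neighbor of label less than $k$, merge along $(u,\sigma_k(u))$.
3. Otherwise, give every strong node of label $k$ the label $k+1$.

In Step 2 the node $\sigma_k(u)$ is weak, by the choice of $k$.

**Theorem 13.** *On any closure graph and any online sequence of updates, this rule makes at most $mn$ mergers, and at most $O(n^2\log n\log(2+m/n))$ mergers.*

*Proof.* We use label invariants of the kind found in [Hoc08]:

- (a) $\pi_u\le\pi_v+1$ for every $(u,v)\in A$.
- (b) $\pi_{p(v)}\le\pi_v\le\pi_{p(v)}+1$ for every non-root $v$.
- (c) Every weak root has label 0.

Step 3 preserves (a), because the relabeled nodes have no out-neighbor of label less than $k$. It preserves (b), because on each strong branch it replaces $\pi$ by $\max\{\pi,k+1\}$.

In Step 2, the node $u$ has the lowest label in its branch. By (b), the entire path from the root to $u$ has label $k$. Rerooting thus reverses only edges whose ends have equal labels. By (a), the new parent of $u$ has label $k-1$. So (b) is preserved, and splits do not affect it.

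Roots created by splits are strong, and by Property 1 a strong root never turns into a weak root. A weak root has therefore been a weak root from the start, and has never been relabeled. This proves (c).

Whenever the loop runs, some arc $(u,v)$ leads from a strong node to a weak one. By (b) and (c), $\pi_v\le n-2$. Hence $k\le\pi_u\le n-1$. Step 3 therefore occurs finitely often, and every merger has $1\le k\le n-1$.

Consider a merger along $(u,v)$ at label $k$. It makes $u$ a child of $v$ by an upward edge. As long as $\pi_u=k$ and $\pi_v=k-1$, this edge is neither reversed nor split. During that time $u$ cannot be a strong node of lowest label. So $v$ must reach label $k$ before $u$ can be the tail of another merger at label $k$.

At that point $v$ is permanently unavailable for $\sigma_k$, and $\sigma_k(u)$ has been reassigned. The mergers at label $k$ thus use distinct arcs and correspond to distinct assignments to $\sigma_k$. Summing over $k$ and applying Lemma 12 gives both bounds. □

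## 8 Comparing the Bounds

For closure graphs with unrestricted weights, the worst-case number of mergers of the best deterministic online rule is bounded as follows.

| Closure graphs | Lower bound | Upper bound |
|---|---|---|
| Maximum degree three | $\Omega(n^2/\log^2n)$ | $O(n^2)$ |
| $m$ arcs, $n\le m\le n^2/5$ | $\Omega(n^2/\log^2n)$ | $O(\min\{mn,\ n^2\log n\log(2+m/n)\})$ |

For the second lower bound, place the construction on half of the nodes, and put the remaining arcs among the other nodes, all of weight zero.

These bounds count changes to a tree certificate. They are not lower bounds on the time to find minimum cuts by other means; indeed, the empty set remains an optimal closed set throughout Section 5. Likewise, Theorem 13 does not account for the time spent maintaining the assignments $\sigma_k$.

The lower bounds make no claim about a single instance, or about linear capacities whose slopes are known. They show that a tree method that improves polynomially on $O(mn)$ parametric iterations for sparse graphs must use something beyond monotonicity, such as knowledge of future capacities, a bound on their size, or randomness on which the updates do not depend. We leave open the randomized complexity against a fixed sequence, and the complexity on dense graphs with finite arc capacities.
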